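# SEQUENTIAL SEARCH WITH ARBITRARILY DEPENDENT OVERLOOK PROBABILITIES: A SHARP BOUND FOR THE MOST ATTRACTIVE ROUTE

Claude

*Autonomous unpublished manuscript*

A stationary object lies in one of $N$ boxes. The searcher works in a finite network in which one move may examine many boxes, and in which he may start afresh without charge. The overlook probability of a box is a random nonincreasing function of the total effort it has received, and is observed after each move. These functions are independent of the object's location, but their joint distribution is otherwise arbitrary. We show that repeatedly following the route with the greatest probability of success per unit cost has expected cost at most $27/2$ times that of a searcher who knows all overlook probabilities in advance. The constant is exact for this rule. A randomized policy which does not know the distribution achieves the factor $12$, and no policy can guarantee less than $3+2\sqrt2$. With $d$ kinds of effort the best factor is of order $d$. Metric travel costs are treated at the price of a further factor $2$.

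**1. Introduction and summary.** An object is in box $i$ with known probability $p_i$, $1\le i\le N$, and does not move. A look in the right box may miss it. The probability of a miss is itself random, and the searcher learns its value only by looking. He wishes to find the object at least expected cost.

Hall [9] introduced this problem. He proved that the Blackwell–Black–Kadane (B.B.K.) rule [1], [15], which takes the look with the greatest probability of success per unit cost, is optimal under three restrictions. The overlook probabilities of different boxes are independent, those of each box satisfy a strong monotonicity condition, and boxes are examined singly with no cost of changing box. He also showed that the rule can fail without monotonicity. In practice all three restrictions may fail together: one unknown sensor quality affects every box, a sweep covers many boxes, and travel is expensive.

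We remove all three restrictions and ask how much the randomness of the overlook probabilities can cost. Our standard of comparison is a *clairvoyant*, who knows every overlook probability in advance but not the location of the object. We keep Hall's assumptions that overlook probabilities are observed and are independent of the location. We assume that they depend on the past search only through $d$ accumulated amounts of effort per box, and that the search can be restarted without charge. Hall's model has $d=1$. The results are as follows.

1. Let the B.B.K. rule compare whole routes instead of single looks. For $d=1$ its expected cost is at most $27/2$ times the clairvoyant's, for every network and every joint distribution (Theorem 1).
2. The constant $27/2$ is exact for this rule, even when the rule is compared only with the best ordinary policy (Theorem 2).
3. For $d=1$, one randomized policy achieves the factor $12$ for every fixed array of overlook probabilities, and hence for all distributions at once (Theorem 3). No policy can guarantee a factor below $3+2\sqrt2$, even with the distribution known (Theorem 4).
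4. For general $d$ the best factor lies between $(d+1)/2$ and $23d$.

The upper bounds also hold for concave increasing functions of the cost, and so cover the probability of failure in a discounted problem like that of Sweat [17]. For boxes in a metric space, with no free restart, the factors $27/2$ and $12$ become $27$ and $24$. We do not determine the best constant over all policies.

Earlier work restricts either the randomness or the means of search. Kelly [16] observed that searching independent boxes one at a time is a bandit problem, which leads to an optimal Gittins index rule. Hall [10] allowed dependent boxes in a finite-horizon problem, under a monotonicity condition. Guha and Munagala [8] gave constant-factor policies for budgeted bandits with travel costs and independent arms. For deterministic problems, the rule of greatest gain per unit cost is within a factor $4$ of optimal in great generality, by Feige, Lovász and Tetali [4] and Happach, Hellerstein and Lidbetter [11]. Golovin and Krause [7] treat random problems under a hypothesis of diminishing returns.

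The closest comparisons with a clairvoyant come from scheduling. If successive looks at a box are regarded as a chain of jobs, the theorem of Jäger and Warode [14] gives the factor $2$ for Hall's means of search when looks can be interleaved. Jäger, Lindermayr and Zondervan [13] obtain the factor $4$ when effort is infinitely divisible and its rates lie in a polytope. Divisibility excludes fixed sweeps, set-up costs and travel, and Theorem 4 shows that the factor $4$ does not survive in our model. We know of no earlier bound independent of $N$ in the present generality.

The main step is to draw a second array of overlook probabilities from the posterior distribution, in the manner of Thompson [18], and to consider the clairvoyant's route for that array. This route may have little in common with the true one. For $d=1$, however, symmetry shows that in each box it supplies at least as much effort as the true route with probability at least one half.

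**2. The model for the search problem with cost.** A *search system* is a finite directed graph, with loops and multiple edges allowed. The searcher starts at a vertex $o$, which has at least one outgoing edge. Each edge $e$, called a *move*, has a cost $c(e)>0$ and gives each box $i$ an effort $x_i(e)\in[0,\infty)^d$. Costs and efforts add along a walk $a$, and their totals are written $c(a)$ and $x_i(a)$. A *route* is a finite walk from $o$, possibly empty. Vectors are compared coordinatewise. Unless the contrary is stated, we assume the *restart condition*:

> (R) For every move $e$ leaving $o$ and every vertex $v$, some move leaving $v$ has the same end vertex and the same efforts as $e$, and costs at most $c(e)$.

Thus any route can be run from any position at no more than its cost. In particular, $k$ routes of cost at most $t$ can be joined into one route of cost at most $kt$.

An *environment* is a list $A=(A_1,\dots,A_N)$. Here $A_i$ is a nonincreasing $[0,1]$-valued function on the countable set of finite sums of the vectors $x_i(e)$, with $A_i(0)=1$. The number $A_i(x_i)$ is the probability that total effort $x_i$ fails to find an object lying in box $i$. The environment has an arbitrary distribution and is independent of the box $I$ containing the object.

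Formally, let $U$ be uniform on $(0,1)$ and independent of everything else. The object is found at the end of the first move after which the accumulated effort $x$ satisfies $A_I(x_I)<U$. Let $T$ be the cost incurred by then, with $T=\infty$ if this never happens. After a move $e$ made at effort $x$, the searcher observes its overlook probabilities $A_i(x_i+x_i(e))/A_i(x_i)$, $1\le i\le N$, where $0/0=1$. Equivalently, he always knows the current values $A_i(x_i)$.

Hall's model has one vertex, one loop for each box, $d=1$ and $A_i(m)=\prod_{j\le m}\alpha_{ij}$, where $\alpha_{ij}$ is the overlook probability of the $j$th look in box $i$. A team of searchers, or a wide sweep, is a move which gives effort to several boxes. A set-up cost depending on the box entered is represented by using the last box searched as the vertex, and (R) then holds. Sensors of $d$ different types give $d$ kinds of effort.

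A *policy* chooses moves measurably from the observations, possibly with independent randomization. It may also stop. We imagine it to go on after the object is found, so that its moves do not depend on $(I,U)$. At effort $x$ put
$$w_i=p_iA_i(x_i),\qquad W=\sum_i w_i .$$
Given $A$ and the randomization, $W$ is the probability that the object has not been found. Since $W$ is observed, failure to find the object carries no further information about $A$.

A *clairvoyant plan* $\pi$ assigns measurably to each environment a finite or infinite walk from $o$. Let $y(t)$ be the effort supplied by the longest initial part of this walk having cost at most $t$. Then
$$u(t)=\sum_i p_iA_i(y_i(t))\quad\text{satisfies}\quad Eu(t)=P(T_\pi>t).\tag{1}$$
Let $\varphi$ and $\varphi^*$ be the infima of $ET$ over policies and over plans. A policy with its randomization fixed is a plan, so $\varphi^*\le\varphi$.

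Let $\mathcal H$ be the class of continuous, concave, nondecreasing functions $h$ on $[0,\infty)$ with $h(0)=0$, extended to $\infty$ by their limits. Throughout,
$$(k,\lambda)=\begin{cases}(1,\ 2/3),&d=1,\\ (3d-1,\ 1),&d\ge2,\end{cases}\qquad \kappa=9k/\lambda .$$
So $\kappa=27/2$ for $d=1$, and $\kappa=27d-9$ otherwise.

LEMMA 1. *Let $w_i\ge0$ be constants with sum $W$. Let $(Y^j,G^j)$, $0\le j\le k$, be independent and identically distributed, with components $Y_i^j\in[0,\infty)^d$ and $G_i^j\in[0,1]$, $1\le i\le N$. Then*
$$\sum_i w_i\,E\big[G_i^0;\ Y_i^0\le Y_i^1+\dots+Y_i^k\big]\ \ge\ \lambda\Big(\sum_i w_i\,EG_i^0-W/3\Big).$$

PROOF. It suffices to treat one box, so we drop the subscript. If $d=1$, at least one of $Y^0\le Y^1$ and $Y^1\le Y^0$ holds. By symmetry and independence,
$$2E[G^0;Y^0\le Y^1]=E\big[G^0 1_{\{Y^0\le Y^1\}}+G^1 1_{\{Y^1\le Y^0\}}\big]\ge E[G^0G^1]=(EG^0)^2.\tag{2}$$
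Now use $g^2/2\ge\frac23(g-\frac13)$.

If $d\ge2$, then in each coordinate at most one of $Y^0,\dots,Y^k$ exceeds the sum of the others. Hence at most $d$ indices $j$ violate $Y^j\le\sum_{l\ne j}Y^l$. By symmetry, the index $0$ does so with probability at most $d/(k+1)=1/3$. Since $G^0\le1$, the result follows. □

The count used for $d\ge2$ is of the kind used in Clarkson's sampling lemma [3]. The next lemma supplies the variables $G_i$.

LEMMA 2. *Fix an environment, a current effort $x$ and an attainable effort $y$. Put $g_i=(1-A_i(y_i)/A_i(x_i))^+$, with $g_i=0$ if $A_i(x_i)=0$. Then*
$$\sum_i w_ig_i\ge W-\sum_i p_iA_i(y_i),$$
*and any further effort $z$ decreases $W$ by at least $\sum_i w_ig_i1_{\{y_i\le z_i\}}$.*

PROOF. We have $w_ig_i=p_i(A_i(x_i)-A_i(y_i))^+$, which gives the first assertion. If $y_i\le z_i$, then $A_i(x_i+z_i)\le\min\{A_i(x_i),A_i(y_i)\}$, so $w_i$ decreases by at least $w_ig_i$. No $w_i$ increases. □

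**3. The route rule.** The search is divided into stages $n=0,1,\dots$. Let $\mathcal F_n$ be generated by the observations before stage $n$. Let $x^n$ and $W_n$ be the values of $x$ and $W$ at its start. For a finite walk $a$ put
$$D_n(a)=W_n-E\Big[\sum_i p_iA_i\big(x_i^n+x_i(a)\big)\,\Big|\,\mathcal F_n\Big].$$
Then $D_n(a)/W_n$ is the posterior probability that $a$ will find the object.

DEFINITION 1. At stage $n$ the *route rule* chooses a nonempty finite walk $a_n$ from the current vertex which maximizes $D_n(a)/c(a)$, and follows it to its end. More generally, let $\rho\ge1$. A rule which chooses nonempty finite walks $a_n$ measurably from $\mathcal F_n$ is *$\rho$-approximate* if
$$D_n(a)/c(a)\le\rho\,D_n(a_n)/c(a_n)\quad\text{for every nonempty route }a.$$

The maximum exists, because $D_n\le1$ and only finitely many walks cost less than a given amount. By (R), the route rule is $1$-approximate.

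In Hall's model $D_n$ is additive over boxes, so a best walk can be found within one box. Under his independence and strong monotonicity conditions, successive looks in that box have nonincreasing expected gains, so a single look is best. In that case the B.B.K. rule is a version of the route rule.

THEOREM 1. *In any search system satisfying* (R), *and for any distribution of the environment, every $\rho$-approximate rule satisfies*
$$Eh(T)\le\rho\kappa\,Eh(T_\pi)$$
*for all clairvoyant plans $\pi$ and all $h\in\mathcal H$. In particular, for $d=1$ the route rule has $ET\le\frac{27}{2}\varphi^*$.*

PROOF. Fix $\pi$. We first show that for each $n$ and $t>0$, almost surely,
$$\max\{D_n(a): a\text{ a route},\ c(a)\le kt\}\ \ge\ \lambda\Big(\tfrac23W_n-E[u(t)\mid\mathcal F_n]\Big).\tag{3}$$
Condition on $\mathcal F_n$, so that $x^n$ and the $w_i$ are constants. Let $A^0=A$, and draw $A^1,\dots,A^k$ independently from the conditional distribution of $A$. Let $Y^j$ be the effort $y(t)$ which $\pi$ assigns to $A^j$. Let $G^j$ be the vector of Lemma 2 for $A^j$, $x^n$ and $Y^j$.

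Joining the routes for $A^1,\dots,A^k$ gives a random route $a$, independent of $A^0$, with cost at most $kt$ and effort $Y^1+\dots+Y^k$. By Lemmas 2 and 1, the mean of $D_n(a)$ is at least $\lambda(\sum_i w_iEG_i^0-W_n/3)$. By Lemma 2 again, $\sum_iw_iG_i^0\ge W_n-u(t)$. This proves (3).

The rest adapts the pricing argument of [4]. Put
$$R_n=W_nc(a_n)/D_n(a_n),$$
with $R_n=0$ if $W_n=0$, and $R_n=\infty$ if $D_n(a_n)=0<W_n$. For $r>0$ let $\nu(r)$ be the first $n$ with $R_n>r$. Let $V(r)=W_{\nu(r)}$, with $V(r)=0$ if $\nu(r)=\infty$.

On the event $\{\nu(r)=n\}\in\mathcal F_n$, every route has $D_n(a)\le\rho c(a)W_n/r$. Take $t=3r/(\rho\kappa)=\lambda r/(3k\rho)$. The left side of (3) is then at most $\lambda W_n/3$, so that $W_n\le3E[u(t)\mid\mathcal F_n]$ on this event. Integrating over the event, summing over $n$ and using (1), we get
$$EV(r)\le3P\big(T_\pi>3r/(\rho\kappa)\big).\tag{4}$$

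Now fix $s<\infty$. Charge in full each stage before $\nu(s)$ which starts with the object unfound, and charge $s$ if it is unfound at the start of stage $\nu(s)$. This gives
$$E\min(T,s)\le E\sum_{n<\nu(s)}W_nc(a_n)+sEV(s).\tag{5}$$
On $\{n<\nu(s)\}\in\mathcal F_n$ we have $R_n\le s$ and $W_nc(a_n)=R_nE[W_n-W_{n+1}\mid\mathcal F_n]$. The sum in (5) therefore has the same expectation as
$$\sum_{n<\nu(s)}R_n(W_n-W_{n+1})=\int_0^s\sum_{n<\nu(s),\ R_n>r}(W_n-W_{n+1})\,dr\le\int_0^s\big(V(r)-V(s)\big)\,dr .$$
The inequality holds because $R_n>r$ implies $n\ge\nu(r)$ and $W_n$ is nonincreasing. Combining this with (4) and (5),
$$E\min(T,s)\le\int_0^sEV(r)\,dr\le\rho\kappa\,E\min\big(T_\pi,\,3s/(\rho\kappa)\big)\le\rho\kappa\,E\min(T_\pi,s).$$
Letting $s\to\infty$ gives the result for $h(t)=t$. Every $h\in\mathcal H$ is a nonnegative mixture of this function and the functions $\min(t,s)$, which completes the proof. □

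THEOREM 2. *For every $\varepsilon>0$ there are a search system satisfying* (R), *with $d=1$, a prior and a distribution of the environment such that $\varphi<\infty$ and every version of the route rule has $ET>(\frac{27}{2}-\varepsilon)\varphi$.*

PROOF. Fix $1<C<27/2$, and choose an integer $m\ge2$ such that
$$\frac1{C(j+1)}>\frac2{27j}+\frac1{j^2}\qquad\text{for all }j\ge m.\tag{6}$$
Let $L>14m$ be a multiple of $14$, and put $q=2L^2$ and $M=15L$.

A *word* is a sequence $a=(a_{m+1},\dots,a_L)$ of letters from $\{1,\dots,q\}$. The boxes are the arrays $z=(z_{jl})$ of zeros and ones, $m<j\le L$, $1\le l\le q$, with $z_{Ll}=1$ for all $l$. Under the prior, the other entries are independent and $P(z_{jl}=1)=1/j$. Let $\tau_z(a)$ be the least $j$ with $z_{j,a_j}=1$. For every word $a$,
$$P(\tau_I(a)>j)=m/j,\qquad m\le j<L.$$
The environment is determined by a uniformly distributed word $\omega$: we set $A_z(x)=1$ for $x<M^{\tau_z(\omega)}$ and $A_z(x)=0$ otherwise.

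The following paths leave $o$ and are otherwise disjoint.

- For each word $a$ there is a path of $L$ moves of cost $1$. Its $j$th move gives effort $M^j$ to the boxes with $\tau_z(a)=j$, and none to the others.
- There is a *slow path*, with moves numbered $m+1,\dots,L$, each of cost $C$. Move $j$ gives effort $M^j$ to every box $z$.

We add a box of prior probability zero, and a loop at $o$ of cost $1$ which examines only that box. Its overlook probability takes a different value for each $\omega$. Finally, the moves leaving $o$ are copied at every other vertex, so that (R) holds.

The policy which takes the loop and then the path of $\omega$ shows that
$$\varphi\le1+E\tau_I(\omega)=1+m+m\sum_{j=m}^{L-1}1/j.\tag{7}$$

Suppose that the route rule has so far made exactly the slow moves $m+1,\dots,j$, where $m\le j\le L/14$. We claim that its next stage is the single slow move $j+1$.

While fewer than $M$ moves have been made, box $z$ is cleared (that is, $A_z=0$) exactly when some single move has given it at least $M^{\tau_z(\omega)}$. So the boxes cleared so far are those with $\tau_z(\omega)\le j$, and the observations depend only on $\omega_{m+1},\dots,\omega_j$. Condition on these letters and on failure so far. The later letters of $\omega$ and the later rows of $I$ keep their original independent distributions. Thus $\tau=\tau_I(\omega)$ has distribution function $F(t)=1-j/t$ at integers $j\le t<L$, and its atoms below $L$ are at most $1/j$. We now compute probabilities of success per unit cost.

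Continuing for $s$ slow moves gives the ratio $1/(C(j+s))$ if $j+s<L$, and $1/(C(L-j))$ if $j+s=L$. This is greatest only for $s=1$. If $j>m$, restarting the slow path reaches the same levels at greater cost. The loop has ratio zero.

The first $t$ moves of the path of $a$ succeed exactly when $\tau\le\tau_I(a)\le t$. This is impossible for $t\le j$. For $t=L$ the ratio is at most $1/L<2/(27j)$. Let $j<t<L$, and let $\tau'$ be the least $l>j$ with $I_{l,a_l}=1$. Success implies $\tau\le\tau'\le t$. Outside an event of probability at most $L/q\le1/(2j)$, we have $\omega_l\ne a_l$ for all $l>j$. Given any such $\omega$, the variables $\tau$ and $\tau'$ are independent with distribution $F$. The probability of success is therefore at most
$$\tfrac12F(t)^2+\frac1{2j}+\frac1{2j},$$
where the middle term allows for ties. Since $v(1-v)^2\le4/27$ on $[0,1]$, the ratio is at most $2/(27j)+1/j^2$. By (6) this is less than $1/(C(j+1))$.

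A walk of fewer than $14L$ moves splits at its restarts into pieces of the kinds just considered. It succeeds only if one of the pieces would succeed alone, so its ratio is at most a weighted mean of theirs. Hence it can reach $1/(C(j+1))$ only if every piece is the single slow move $j+1$, and repeating that move adds nothing but cost. A walk of at least $14L$ moves has ratio at most $1/(14L)<1/(C(j+1))$. This proves the claim.

By induction, $ET\ge Cm\sum_{j=m}^{L/14}1/j$. Comparison with (7) gives $\liminf ET/\varphi\ge C$ as $L\to\infty$, and $C$ may be taken arbitrarily close to $27/2$. □

**4. The search problem with unknown distribution.** The distribution of $A$ was needed above only to produce a good route. The minimax theorem produces one without it. The next lemma is a variant of the existence theorems for maximal lotteries in voting (Fishburn [5]) and for stable lotteries (Cheng, Jiang, Munagala and Wang [2]). The boxes play the part of voters, and the routes that of candidates.

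LEMMA 3. *Given $w\in[0,1]^N$ with sum $W$, and $t>0$, there is a distribution $\mu_{w,t}$ on routes of cost at most $kt$ such that*
$$\sum_iw_ig_i\,\mu_{w,t}\{a: y_i\le x_i(a)\}\ \ge\ \lambda\Big(\sum_iw_ig_i-W/3\Big)$$
*whenever $g\in[0,1]^N$ and $y$ is the effort of a route of cost at most $t$.*

PROOF. Both sides are affine in $g$, so we may suppose $g\in\{0,1\}^N$. Consider the finite game in which the first player picks $a$, the second picks $(y,g)$, and the first receives
$$\sum_iw_ig_i1_{\{y_i\le x_i(a)\}}-\lambda\Big(\sum_iw_ig_i-W/3\Big).$$
Against any mixed strategy of the second player, the first can sample $k$ independent pairs from that strategy and join the corresponding routes. By Lemma 1 his expected payoff is nonnegative. So the value of the game is nonnegative. □

For fixed $t$, the admissible distributions form a nonempty compact convex set, with closed graph as a function of $w$. We take its element of least Euclidean norm, which is a measurable choice.

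DEFINITION 2. Let $b=4/3$ if $d=1$ and $b=3/2$ otherwise. Choose $\xi$ uniformly in $[0,1)$ and put $t_n=b^{n+\xi}$ for all integers $n$. At stage $n$ the *lottery policy* draws a route from $\mu_{w,t_n}$, where $w$ is the current vector $(p_iA_i(x_i))$, and runs it.

For all sufficiently negative $n$ only the empty route is available, so the policy is well defined. It makes no use of the distribution of $A$.

THEOREM 3. *In any search system satisfying* (R), *for every fixed environment, every walk $\pi$ from $o$ and every $h\in\mathcal H$, the lottery policy satisfies $Eh(T)\le K_d\,Eh(T_\pi)$, where*
$$K_1=\frac{24}{7\log(4/3)}<12,\qquad K_d=\frac{3(3d-1)}{\log(3/2)}<23d\quad(d\ge2).$$
*Hence $ET\le K_d\varphi^*$ for every distribution of the environment.*

PROOF. Fix $\xi$, and let $m_n$ be the expected value of $W$ at the start of stage $n$. Apply Lemmas 2 and 3 with $y=y(t_n)$. With $\gamma=1-2\lambda/3$, they give
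$$m_{n+1}\le\gamma m_n+\lambda u(t_n).$$
Since $m_n\le1$ and $\gamma<1$, iteration yields
$$m_n\le\lambda\sum_{j\ge1}\gamma^{j-1}u(t_{n-j}).$$

The stages before $n$ cost at most $s_n=kt_n/(b-1)$ in all, so $P(T>s\mid\xi)\le m_n$ for $s\ge s_n$. Also $s_n\ge t_n$ and $s_{n+1}-s_n=kt_n$. The right derivative $h'$ is nonincreasing, and therefore
$$E[h(T)\mid\xi]=\int_0^\infty h'(s)P(T>s\mid\xi)\,ds\le k\sum_nt_nh'(t_n)m_n\le k\lambda\Big(\sum_{j\ge1}\gamma^{j-1}b^j\Big)\sum_lt_lh'(t_l)u(t_l).$$
The mean over $\xi$ of the last sum is
$$\frac1{\log b}\int_0^\infty h'(t)u(t)\,dt=\frac{Eh(T_\pi)}{\log b}.$$
The resulting constant is $k\lambda b/((1-\gamma b)\log b)$, which equals $K_d$. The final assertion follows by integrating over $A$. □

**5. Applications and examples.** We give three applications, followed by examples which limit possible improvements.

(a) *Search with travel costs.* Let the boxes and the starting point $o$ be distinct points of a space with metric $\delta$. A move goes from the current point $v$ to a box $i$, possibly $v$ itself, and looks there once, at cost $\delta(v,i)+c_i$ with $c_i>0$. The overlook probabilities $\alpha_{ij}$ have an arbitrary joint distribution.

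Condition (R) may fail here. We restore it by paying for the return journey in advance, that is, by using the costs
$$c'=\delta(v,i)+c_i+\delta(i,o)-\delta(v,o).$$
The triangle inequality gives $c_i\le c'\le2\delta(o,i)+c_i$. The upper bound is the modified cost of the move from $o$ to $i$, so (R) holds. A route $a$ ending at $i$ has $c'(a)=c(a)+\delta(i,o)$, whence $c(a)\le c'(a)\le2c(a)$. Consequently the route rule and the lottery policy, run with the costs $c'$, have true expected costs at most $27\varphi^*$ and $24\varphi^*$.

Finding the best route may be computationally hard, but an approximation suffices. Suppose that $L$ looks always clear a box, that the data are rational, and that the conditional means of the $A_i(m)$ are available. Form the complete graph on the boxes and $o$, with lengths $\delta$. Attach to box $i$ a path of $L$ edges of length $c_i$, and give its $l$th new vertex the weight
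$$p_iE[A_i(x_i^n+l-1)-A_i(x_i^n+l)\mid\mathcal F_n].$$
All other vertices have weight zero.

A route $a$ yields a subtree containing $o$, of weight $D_n(a)$ and length at most $c'(a)$. Conversely, doubling such a subtree and taking shortcuts yields a route whose $D_n$ is the weight of the subtree and whose cost $c'$ is at most twice its length. Hermans, Leus and Matuschke [12, Corollary 1] find in polynomial time a rooted subtree whose ratio of weight to length is at least half the maximum. We thus have a $4$-approximate rule, each stage of which takes time polynomial in $N$, $L$ and the size of these data. By Theorem 1 its expected cost is at most $108\varphi^*$.

(b) *Search with discounted reward.* Suppose that each use of move $e$ independently terminates the search, before it can find the object, with probability $1-\beta(e)\in(0,1)$. (In [9] the risk is run after the look.) Put $c(e)=-\log\beta(e)$, and assume (R) and $d=1$. The probability of failure is $Eh(T)$ with $h(t)=1-e^{-t}$. It is therefore at most $27/2$ times the clairvoyant's under the route rule, and at most $12$ times under the lottery policy.

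When the clairvoyant's chance of success is small, another bound is more useful. Follow the walk which $\pi$ assigns to an independent copy of $A$. Lemma 2 at $x=0$, inequality (2) and convexity give $P(T\le t)\ge\frac12P(T_\pi\le t)^2$ for all $t$. Integrating against $e^{-t}dt$ and using convexity again, we obtain $Ee^{-T}\ge\frac12(Ee^{-T_\pi})^2$.

(c) *Jobs of unknown size.* Let $d=1$ and $A_i(x)=1_{\{x<s_i\}}$ with $s_i>0$. Then $ET$ is the expected weighted sum of completion times of jobs with weights $p_i$ and unknown sizes $s_i$, all available at the start. The scheduler sees only which jobs have finished. Theorem 3 gives a $12$-competitive randomized schedule for any finite system of indivisible operations satisfying (R). This includes operations which process arbitrary batches at arbitrary speeds, with set-up times depending on the operation begun.

(d) *A problem in which every policy loses a factor close to $3+2\sqrt2$.* The following example is of the type described in (c).

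THEOREM 4. *For every $\varepsilon>0$ there are a search system with one vertex, unit costs and $d=1$, a prior and a distribution of the environment for which $\varphi>(3+2\sqrt2-\varepsilon)\varphi^*$.*

PROOF. Let $M$ be large and $L=2M^2$. The boxes are the pairs $(g,z)$ with $1\le g\le M$ and $z\in\{0,1\}^L$. Group $g$ has prior mass
$$q_g=\frac{M+1}{M}\cdot\frac1{g(g+1)},$$
spread evenly over $z$. Write $v(z)$ for the integer with binary digits $z$, the first being the most significant, and $\oplus$ for digitwise addition modulo $2$.

For each $g$ and each word $a\in\{0,1\}^L$ there is a move $(g,a)$. It gives effort $M^{v(a\oplus z)}$ to box $(g,z)$, and none to other groups. The environment consists of independent uniform words $\omega^1,\dots,\omega^M$. The function $A_{(g,z)}$ drops from $1$ to $0$ at effort $M^{v(\omega^g\oplus z)}$. The move $(g,\omega^g)$, which we call a *hit*, clears group $g$. Hence
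$$\varphi^*\le\sum_g g\,q_g=(1+o(1))\log M.$$

Consider the first $M-1$ moves of any policy. During these moves a box is cleared only if a single move supplies enough effort. If $a$ first differs from $\omega^g$ in place $l$, the move $(g,a)$ supplies enough exactly to the boxes $(g,z)$ with $z_l=\omega^g_l$.

After each move, tell the searcher the digits of $\omega^g$ up to and including place $l$, or all of them after a hit. This information determines his observations. The untold digits remain independent and uniform, so each move discloses on average at most two new digits. A hit requires all $L$ digits of a word to have been disclosed by the end of that move. By Markov's inequality, the probability of a hit is at most $2M/L=1/M$.

Suppose there is no hit. After $s<M$ moves, of which $n_g$ were in group $g$, we have $W\ge\sum_gq_g2^{-n_g}$. Let $r_j$ be the number of groups with $n_g\ge j$, so that $\sum_{j\ge1}r_j=s$. The groups with $n_g<j$ have total mass at least $1/(r_j+1)-1/(M+1)$. Since $2^{-n}=\sum_{j>n}2^{-j}$, the Cauchy–Schwarz inequality gives, for each fixed $J$,
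$$W\ge\sum_{j=1}^J\frac{2^{-j}}{r_j+1}-\frac1{M+1}\ge\frac{S_J^2}{s+J}-\frac1{M+1},\qquad S_J=\sum_{j=1}^J2^{-j/2}.$$
Summing over $0\le s<M$, we find for large $M$ that
$$\varphi\ge(1-1/M)\big(S_J^2\log(M/J)-1\big).$$
Let $M\to\infty$ and then $J\to\infty$. Since $S_J^2\to(1+\sqrt2)^2=3+2\sqrt2$, the theorem follows. □

(e) *The role of the hypotheses.* The factor must grow linearly in $d$. Take one box and $d$ loops of unit cost, each supplying a different kind of effort. Let one kind, chosen uniformly at random, find the object surely, and let the others be useless. Then $\varphi^*=1$ and $\varphi=(d+1)/2$.

Some condition such as (R) is needed. Take two equally likely boxes and $d=1$. Let the first move, of unit cost, give the boxes the efforts $(1,2)$ or $(2,1)$ at the searcher's choice, and let no further effort be possible. If the efforts required for detection are $(1,2)$ or $(2,1)$ with equal probability, then $\varphi^*=1$ and $\varphi=\infty$.

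Finally, Hall's assumption that the overlook probabilities are observed cannot be dropped. Take $N$ equally likely boxes, examined singly at unit cost. One box, chosen uniformly and independently of $I$, reveals its contents only at the $L$th look, and the others do so at the first. A searcher who observes the overlook probabilities pays at most $N+L/N$ on average. One who does not must use a fixed sequence of looks, or a mixture of such sequences. The $j$th box to receive $L$ looks does so at cost at least $jL$, so his expected cost is at least $N^{-2}\sum_{j=1}^NjL$. As $L\to\infty$, the ratio of these bounds tends to $(N+1)/2$.
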